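# Structural Invertibility of Linear Networks with Sparse Inputs Is TOWER-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** For almost all weights, left invertibility of a linear network can be decided by a maximum flow computation, and an inverse needs a delay of at most the number $n$ of nodes. We show that both facts fail, by a non-elementary margin, when the inputs are $s$-sparse with a support that may change at every step. For every fixed $s\ge1$, we construct acyclic directed networks that, for every choice of nonzero weights, are left $s$-sparse invertible but require a delay of at least a tower of exponentials of height $\Omega(n^{1/3})$. With $s$ allowed to grow with $n$, we construct undirected networks with the same properties for almost all weights, with height $\Omega(\log n)$. Here self-loops are allowed, and the weights may be required to be symmetric or diffusive. In both settings, with prescribed sets of actuated and measured nodes, deciding generic left sparse invertibility is TOWER-complete. The proofs show that a network can carry out exact arithmetic whose outcome does not depend on its weights.

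## I. Introduction

The graph of a large dynamical network is often known much better than its weights. Structural systems theory therefore asks which properties hold for almost all weights, and how to read them off the graph [2]. Left invertibility, the possibility of recovering the inputs from the outputs, is a standard example. It holds generically exactly when vertex-disjoint paths join all inputs to outputs [3], and the delay of an inverse never needs to exceed the state dimension [4]. The generic delay has also been studied by graph methods [5].

When inputs model faults or attacks, only a few are active at once. If the active set is unknown but constant, the classical theory applies to each candidate set. This leads to graph conditions for resilient computation [6], [7] and error localization [8].

Poe, Mallada and Vidal [1] characterized left invertibility when the active set may change at every step, and proved that it implies a finite delay. They singled out structured and networked systems as an application. They also asked for general bounds, expecting the one implicit in their proof to be far too large in most cases. A recent survey lists a tractable bound on the delay as open [9, Sec. 5].

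A bad example with carefully tuned coefficients would leave the question for networks unanswered, since a small change of weights could destroy it. In this work, we show that the graph alone can force an enormous delay. Our contributions are the following.

1. We prove a simulation theorem. Every switched linear system with integer matrices can be encoded in an undirected graph, with actuated and measured nodes and a suitable sparsity level. For almost all weights, the network is left sparse invertible exactly when the state of the switched system can be reconstructed from a bounded window of outputs (Theorem 1).
2. We obtain undirected networks, with $s$ growing with $n$, whose generic delay is finite but at least a tower of height $\Omega(\log n)$. This holds for free, symmetric and diffusive weights (Theorem 2).
3. For every fixed $s\ge1$, we obtain acyclic directed networks whose delay is finite but at least a tower of height $\Omega(n^{1/3})$, for *all* nonzero weights (Theorem 3).
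4. We show that deciding generic left sparse invertibility is TOWER-complete in both settings (Theorem 4). Hence no graph criterion that can be checked in elementary time characterizes it.

Several ingredients have earlier sources. Poljak [10] showed that generic ranks can differ between constant and time-varying weights. Nested counters go back to Stockmeyer [11] and Lipton [12]. Our upper bound is a pigeonhole argument of the kind used by Babaali and Egerstedt [13] for switched systems. The new step is to turn the repetition of unknown weights in time into a general means of computation, and to control that computation using only a bound on the number of active inputs.

## II. Preliminaries

In this section, we fix notation (Section II-A) and the network model (Section II-B). We then show that the delay has a computable generic value (Section II-C).

### A. Notation

We write $\langle S\rangle$ for the subspace of vectors supported in $S$. A sequence of vectors is *$s$-sparse* if each term has at most $s$ nonzero entries. Let $\exp_0(x)=x$, $\exp_{k+1}(x)=2^{\exp_k(x)}$ and $\operatorname{tow}(k)=\exp_k(1)$.

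A running time is *elementary* if it is bounded by $\exp_k$ of the input size for some fixed $k$. The class TOWER consists of the problems decidable in time $\operatorname{tow}(p(\cdot))$ for some elementary $p$, and completeness is with respect to elementary reductions. The class is closed under complement, and its complete problems have no elementary algorithm [14]. Since two-counter machines simulate Turing machines with elementary overhead [15], the following problem is TOWER-complete: given a two-counter machine and $k$ in unary, decide whether it halts from zero counters within $\operatorname{tow}(k)$ steps.

We call the vertices of a network *nodes*. The auxiliary *control graphs* below are finite directed multigraphs, and we call their vertices and arcs *locations* and *transitions*.

### B. Networks with Sparse Inputs

**Definition 1 (Network).** A *network* is a graph $G$ on $n$ nodes, with a set $\mathcal I$ of actuated nodes and a set $\mathcal O$ of measured nodes. Its dynamics are
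$$x_{t+1}=Ax_t+u_t,\qquad u_t\in\langle\mathcal I\rangle,\qquad y_t=x_t|_{\mathcal O},$$
where the real matrix $A$ is a *weighting* of $G$:

- If $G$ is directed, $A_{wv}\ne0$ exactly when $v\to w$ is an arc.
- If $G$ is undirected, an off-diagonal entry $A_{wv}$ is nonzero exactly when $vw$ is an edge. The diagonal is unrestricted.

For undirected graphs we consider three families: all weightings, the symmetric ones, and the *diffusive* ones, which are symmetric with unit row sums. The symmetric consensus matrices with positive weights form an open subset of the last family. "Almost all" means outside a proper algebraic subset of the family.

**Definition 2 (Invertibility and Delay [1]).** A weighted network is *left $s$-sparse invertible* if distinct $s$-sparse inputs give distinct outputs from $x_0=0$. Its *inherent delay* $d_s$ is the least $N$ such that, for $x_0=0$ and $2s$-sparse $u$,
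$$y_0=\dots=y_N=0\implies u_0=0.$$
We put $d_s=\infty$ if there is no such $N$.

By linearity, invertibility means that no nonzero $2s$-sparse input gives zero output from $x_0=0$. As in [1], let $\mathcal V(2s)$ be the set of states from which a $2s$-sparse input can keep the output zero forever. If $\mathcal V(2s)=0$, the network is invertible, because the first nonzero input produces a nonzero state.

### C. The Generic Delay

The following is a quantitative form of the finite delay theorem of [1].

**Proposition 1.** *If $d_s<\infty$, the network is left $s$-sparse invertible. If it is left $s$-sparse invertible, then $d_s\le\exp_n(6n)$.*

*Proof.* For the first claim, apply Definition 2 at the first nonzero term of an input.

For the second, consider words whose letters are subsets of $\mathcal I$ of size at most $2s$. Let $\mathcal K(w)$ be the subspace of states from which an input with successive supports in $w$ keeps the first $|w|$ outputs zero. Call $w$ *transient* if $\mathcal K(w)\not\subseteq\mathcal V(2s)$. Every factor (contiguous subword) of a transient word is transient, since a state that can be steered into $\mathcal V(2s)$ with zero output belongs to $\mathcal V(2s)$.

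We always have $\mathcal K(vwv)\subseteq\mathcal K(v)$. If equality holds for a nonempty $v$, every state of $\mathcal K(v)$ can be steered along $vw$ back into $\mathcal K(v)$ with zero output. Then $v$ is not transient.

Put $N_0=1$ and $N_{j+1}=N_j(2^{nN_j}+1)$. We claim that each transient word of length $N_j$ has a nonempty factor $v$ with $\dim\mathcal K(v)\le n-j$. This is clear for $j=0$. A transient word of length $N_{j+1}$ contains two disjoint equal blocks of length $N_j$. It therefore has a factor $vwv$ with $\dim\mathcal K(vwv)<\dim\mathcal K(v)\le n-j$, proving the claim.

It follows that no word of length $N_n$ is transient. Thus $y_0=\dots=y_{N_n}=0$ implies $x_1\in\mathcal V(2s)$, and invertibility forces $u_0=0$. Finally, $6nN_{j+1}\le2^{6nN_j}$ gives $N_n\le\exp_n(6n)$. ∎

**Corollary 1.** *In each family above, $d_s$ takes the same value for almost all weightings. Deciding whether this value is finite is in TOWER.*

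*Proof.* For a given word of supports, the implication in Definition 2 is a comparison of the ranks of two matrices whose entries are polynomial in the weights [1, Prop. 4]. By Proposition 1, only words of length at most $\exp_n(6n)+1$ matter. These finitely many ranks are constant outside a proper algebraic subset. Expanding all minors computes them in time elementary in $\exp_n(6n)$. ∎

## III. Invertibility of Structured Networks with Sparse Inputs

In this section, we first construct short programs with very long runs. We then implement such programs in undirected networks and in acyclic networks, and deduce the complexity result.

### A. Programs with Equality Tests

**Definition 3 (Program).** A *program* is a control graph with an initial location and finitely many real registers. Each transition carries one instruction:

- an update $r\leftarrow\alpha r+\beta$, with $\alpha\in\{0,\frac12,1,2\}$ and $\beta\in\{0,\pm1\}$;
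- a swap of two registers;
- a test $r=0$.

A *run* follows a path on which all tests succeed, starting from any location and any register values. It is *initial* if it starts at the initial location with zero registers. The program is *bounded* if the lengths of all its runs have a common bound.

Assignments of integer constants, and tests against them, abbreviate sequences of instructions. There are no tests for inequality. A *fragment* is a program with an entry location and an exit location.

**Lemma 1.** *For each fragment $P$ and each $k$, there is a fragment $\mathrm{Loop}_k(P)$, made of one copy of $P$ and $O(k)$ new transitions acting on $3k$ new registers, with the following properties.*

1. *Its runs from entry to exit execute $P$ exactly $\operatorname{tow}(k)$ times. Every sequence of $\operatorname{tow}(k)$ consecutive executions of $P$ occurs in such a run.*
2. *If $P$ is bounded, so is $\mathrm{Loop}_k(P)$.*

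*Proof.* Let $\mathrm{Loop}_0(P)=P$. For $k\ge1$, take new registers $a,b,f$ and define:

```
1: a ← 0; f ← 0
2: b ← 0; Loop_{k-1}( choose β ∈ {0,1}; a ← (a−β)/2; b ← 2b+β )
3: choose one of
   (i)   test a=0; test f=0; f ← 1; swap a,b; go to 2
   (ii)  test a=0; test f=1; f ← 0; swap a,b; P; a ← a+1; go to 2
   (iii) test a=1; exit
```

Put $T=\operatorname{tow}(k-1)$, and call a complete execution of line 2 a *pass*. By induction, a pass starting with $a=v$ chooses $T$ bits and ends with
$$a=2^{-T}\Big(v-\sum_{i<T}\beta_i2^i\Big),\qquad b=\sum_{i<T}\beta_i2^{T-1-i}.$$
The test $a=0$ can succeed exactly when $v\in\{0,\dots,2^T-1\}$, and then $b$ is the $T$-bit reversal of $v$. The test $a=1$ can succeed exactly when $v\in\{2^T,\dots,2^{T+1}-1\}$.

The register $f$ forces branches (i) and (ii) to alternate. Two passes, followed by (i) and (ii) respectively, reverse the bits twice, execute $P$ once, and replace $v$ by $v+1$. From line 1 this happens exactly $2^T$ times, after which only (iii) is possible. This proves (1).

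The same argument shows that a run from any location, with any values, contains at most $2^{T+1}+2$ passes. Each visit to the inner loop or to $P$ has bounded length, which proves (2). ∎

**Proposition 2.**

1. *For every $k\ge1$, there is a bounded program with $O(k)$ transitions and registers that has an initial run of length at least $\operatorname{tow}(k)$.*
2. *From a two-counter machine and $k$ in unary, one can construct in polynomial time a program that has an infinite initial run if the machine halts within $\operatorname{tow}(k)$ steps, and is bounded otherwise.*

*Proof.* For (1), apply Lemma 1 to an instruction that does nothing.

For (2), let $\mathrm{Check}(c)$ be the following fragment. It sets $c'\leftarrow0$, runs $\mathrm{Loop}_k$ on a choice between doing nothing and $(c\leftarrow c-1;\ c'\leftarrow c'+1)$, tests $c=0$, and swaps $c,c'$. It can be completed exactly when $c\in\{0,\dots,\operatorname{tow}(k)\}$, and it then leaves $c$ unchanged.

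Store the two counters and the line number of the machine in registers. A fragment $\mathrm{Step}$ guesses the line number, tests the guess, and executes that line. At a conditional it either tests $c=0$, or performs $c\leftarrow c-1$ followed by $\mathrm{Check}(c)$. At the halting line it does nothing.

The program resets the machine, runs $\mathrm{Loop}_k(\mathrm{Step})$, tests that the machine has halted, and returns to its initial location. The counters cannot exceed $\operatorname{tow}(k)$, so each simulation begun at the initial location is faithful. If the machine halts in time, the cycle can be repeated forever. Otherwise no run visits the initial location twice, and Lemma 1 gives boundedness. ∎

### B. Undirected Networks

**Definition 4 (Switched System).** A *switched system* $\mathcal S$ is a control graph whose transitions carry integer $K\times K$ matrices $M_e,C_e$, with entries written in unary. A *silent run* of length $\ell$ is a path $e_0,\dots,e_{\ell-1}$ together with nonzero vectors $\xi_0,\dots,\xi_\ell$ such that
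$$\xi_{t+1}=M_{e_t}\xi_t,\qquad C_{e_t}\xi_t=0.$$
The *horizon* $h(\mathcal S)$ is the supremum of the lengths of silent runs.

Thus $h(\mathcal S)<\infty$ means that a bounded window of outputs determines the current state, for every known switching path. We encode $\mathcal S$ in a network in three steps. In the first, we allow a control graph to dictate which nodes may be nonzero and which equations must hold.

**Definition 5 (Routing Scheme).** A *routing scheme* on an undirected graph $H$ is a control graph with a node set $L_q$ for each location $q$ and a node set $F_e$ for each transition $e:q\to q'$. We require that $F_e\cap L_q=\emptyset$, and that the submatrix $A[F_e,L_q]$ have full column rank for every weighting of $H$.

A *trajectory* is a path with transitions $e_t:q_t\to q_{t+1}$, together with nonzero vectors $x_t\in\langle L_{q_t}\rangle$ such that $x_{t+1}=Ax_t$ on $F_{e_t}$.

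The rank condition makes every $x_t$ nonzero as soon as $x_0$ is.

**Lemma 2.** *From $\mathcal S$, one can construct in polynomial time a routing scheme on a cycle with one chord such that, for every weighting:*

1. *a silent run of length $\ell$ yields a trajectory of length at least $\ell$;*
2. *if $h(\mathcal S)<\infty$, there is no infinite trajectory.*

*Proof.* Let $N=12K+4$ and $c=3(N-2)$. Let $H$ be the cycle on the nodes $0,\dots,3N-1$, with a chord between $c$ and $c+4$. After rescaling the coordinates, we may assume that $A_{i+1,i}=1$ for $i<3N-1$. Put $\mu=A_{0,3N-1}$ and $\gamma=A_{c+4,c}$. Both are nonzero.

*Steps.* Call the elements of the current set $L$ *particles*. They will always lie in one residue class modulo 3. In an ordinary step, both $F$ and the next set $L'$ equal $L+1$. If $c\in L$ and $c+3\notin L$, we may instead let the particle at $c$ *jump*, by replacing $c+1$ with $c+4$ in both sets.

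In either case $F$ lies in the next residue class. Hence it is disjoint from $L$, and no diagonal or backward weight occurs in $A[F,L]$. This matrix is triangular with nonzero diagonal. It has an off-diagonal entry only when $c,c+3\in L$, in which case node $c+4$ receives $x(c+3)+\gamma x(c)$.

*Rounds.* A *round* consists of $3N$ steps. Between rounds, particles occupy nodes $3j$ with $1\le j\le N-3$, which we call *slots* $j$. During a round, each particle passes $c$ once and is multiplied by $\mu$ once. It returns to its slot, unless it jumps, in which case it gains one slot and a factor $\gamma$.

Define the *value* in slot $j$ after $\rho$ rounds to be
$$\mu^{-\rho}\gamma^{-j}x(3j).$$
In terms of values, the following rounds do not depend on the weights.

- *Idle.* No two particles occupy adjacent slots, and none jumps. Nothing changes.
- *Advance.* One particle jumps into the empty slot ahead of it and keeps its value. Initially no two particles are adjacent, except possibly this one and one directly behind it. The other values do not change.
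- *Add.* Exactly one pair is adjacent, and no particle jumps. The value of the rear particle is added to that of the front one.

We may also modify the last step of a round in three ways, each of which respects Definition 5.

- *Guess.* Put an empty slot in $L'$ but not in $F$. This creates a particle of arbitrary value.
- *Create zero.* Put an empty slot in both $L'$ and $F$. This creates a particle of value zero.
- *Test.* Remove an occupied slot from $L'$ but keep it in $F$. This deletes the particle and requires its value to be zero.

*Arithmetic.* Suppose a particle has value $v$. Guess a particle directly behind it, add, and test the front particle. The guess must equal $-v$. This *retreat* moves the particle back one slot and changes its sign. A retreat followed by an advance negates a particle in place.

Let register $i$ be slot $4i$, for $1\le i\le3K$. To add register $i$ to register $i+1$:

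1. Advance the rear particle three times, add, and advance the front particle once.
2. Retreat the rear particle three times and the front particle once.
3. Negate both.

No unintended adjacency occurs. Conjugating by a negation gives subtraction.

Let $E_{li}$ denote addition of register $i$ to register $l$. For $i<j<l$, the map $E_{li}$ is the commutator of $E_{lj}$ and $E_{ji}$. Choosing $j$ midway, we obtain every $E_{li}^{\pm1}$ with $i<l$ in $O(K^2)$ rounds.

*Simulation.* We simulate $\mathcal S$ backward in time. At each location of $\mathcal S$, the particles occupy registers $K+1,\dots,2K$. For each transition $e:p\to p'$, we add a path of new locations from $p'$ to $p$, which acts on the stored vector $\xi'$ as follows.

1. Guess $\xi$ in the first $K$ registers, and create zeros in the last $K$.
2. Using the maps $E_{li}^{\pm1}$, transform $(\xi,\xi',0)$ into $(\xi,\ \xi'-M_e\xi,\ C_e\xi)$.
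3. Test the last $2K$ registers.
4. Advance the remaining particles, front one first, to registers $K+1,\dots,2K$.

This path has polynomial length. It can take $\xi'$ to $\xi$ exactly when $\xi'=M_e\xi$ and $C_e\xi=0$. Reversing a silent run proves (1). An infinite trajectory, wherever it starts, reaches a location of $\mathcal S$ with a nonzero vector and then traverses infinitely many complete paths. Reversing finite portions gives arbitrarily long silent runs, which proves (2). ∎

The second step removes the control graph. What remains is a family of permitted supports, which may be used in any order.

**Lemma 3.** *From a routing scheme on $H$, one can construct in polynomial time an undirected graph $G_0$ containing $H$ as an induced subgraph, a partition $X\cup Y$ of its nodes, and node sets $S_e$ with the following property. For a weighting $A_0$ of $G_0$, call a sequence $z_t\in\langle X\rangle$ admissible if at every step*
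$$z_{t+1}-A_0z_t\in\langle S_{e_t}\rangle\quad\text{for some }e_t.\tag{1}$$
*Then, for every weighting:*

1. *a trajectory of length $\ell\ge1$ yields an admissible sequence $0,z_0,\dots,z_\ell$ with $z_0\ne0$;*
2. *a nonzero infinite admissible sequence yields an infinite trajectory.*

*Proof.* The set $X$ consists of the nodes of $H$ and a *shadow* $(q,v)$ for each location $q$ and each $v\in L_q$. The set $Y$ contains two kinds of nodes:

- a *tie* for each node $v$ of $H$, adjacent to $v$ and to all shadows $(q,v)$;
- a *leaf* for each shadow, adjacent only to that shadow.

For $e:q\to q'$, let $S_e$ consist of the nodes of $H$ outside $F_e$, the shadows of $q$ and $q'$, and the leaves of the shadows of $q$.

To prove (2), suppose that $z_t\ne0$ and $e_t:q\to q'$. Let $x_t$ be the restriction of $z_t$ to $H$. The leaf rows of (1) show that all shadows of locations other than $q$ vanish at time $t$. The tie rows then show that $x_t(v)\ne0$ exactly when $v\in L_q$ and $z_t(q,v)\ne0$. Consequently,
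$$0\ne x_t\in\langle L_q\rangle,\quad\text{and $q$ is the unique location with a nonzero shadow.}\tag{2}$$

The rows in $F_{e_t}$ give $x_{t+1}=Ax_t$ on $F_{e_t}$, where $A$ is the restriction of $A_0$ to $H$. By Definition 5, $x_{t+1}$ has a nonzero entry outside $L_q$. Hence (2) applies at time $t+1$, with a location different from $q$. Shadows have no neighbors in $X$, so those of locations other than $q,q'$ remain zero. Therefore $e_{t+1}$ leaves $q'$, and induction gives an infinite trajectory.

To prove (1), extend each $x_t$ to $z_t$ by choosing the shadows of $q_t$ so that the tie rows vanish, and setting all other shadows to zero. Then (1) holds at every step. Also $z_0\in\langle S_{e_0}\rangle$, since $L_{q_0}\cap F_{e_0}=\emptyset$. Thus $z_0$ may be preceded by $0$. ∎

The third step replaces the family of supports by a single bound on cardinality. It is the only step that needs generic weights.

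**Theorem 1 (Simulation).** *From a switched system $\mathcal S$, one can construct in polynomial time an undirected network and an integer $s$ such that, for almost all weightings in each of the three families:*

1. *$d_s\ge h(\mathcal S)$;*
2. *if $h(\mathcal S)<\infty$, then $\mathcal V(2s)=0$.*

*For these weightings, the network is left $s$-sparse invertible if and only if $h(\mathcal S)<\infty$.*

*Proof.* We may assume that $\mathcal S$ has a transition. Apply Lemmas 2 and 3, and put $m=\sum_e|S_e|$ and $s=2m$. For each $e$, add to $G_0$:

- a *group* of relay nodes $(e,w)$, one for each $w\in S_e$, with $(e,w)$ adjacent to $w$;
- $3m$ *monitors*, each adjacent to all relays of that group.

The relays and monitors are actuated. The monitors and the nodes of $Y$ are measured.

Assume that, for each $e$, the $3m\times|S_e|$ block of $A$ from the group to its monitors has no vanishing maximal minor. The entries of these blocks belong to distinct edges, so this holds for almost all weightings in each family.

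Consider an infinite state sequence with zero output and $2s$-sparse input. If group $e$ is nonzero at time $t$, then $Ax_t$ is nonzero on at least $3m-|S_e|+1>2m$ of its monitors. The input must cancel all of these entries. Two nonzero groups would require more than $4m=2s$ nonzero inputs, so at most one group is nonzero at each time.

No node of $G_0$ is actuated. Hence the restriction $z_t$ of the state to $G_0$ satisfies (1), and the entries of $z_{t+1}-A_0z_t$ are nonzero multiples of the relay values of that group. If $h(\mathcal S)<\infty$, Lemmas 2 and 3 give $z_t=0$ for all $t$. Then all relays vanish as well, which proves (2).

Conversely, a silent run of length $\ell\ge1$ gives an admissible sequence $0,z_0,\dots,z_\ell$ with $z_0\ne0$. Starting from the zero state, we realize it on $G_0$ at times $1,\dots,\ell+2$. At each step, at most $m$ inputs set the relays to the values required by (1), and at most $3m$ inputs keep the monitors at zero. This input is $2s$-sparse, has $u_0\ne0$, and gives zero output through time $\ell+2$. This proves (1).

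The last assertion follows from Proposition 1. ∎

It remains to convert programs into switched systems. We use a tensor product, so that every nonzero state is subject to the tests of the program.

**Lemma 4.** *A program with $R$ registers can be converted into a switched system on the same control graph, with $K=2^R$ and entries of absolute value at most 4, whose horizon is the supremum of the lengths of the runs of the program.*

*Proof.* Use the state space $(\mathbb R^2)^{\otimes R}$, with one factor for each register.

- For an update, $M_e$ acts on the corresponding factor by $2\begin{pmatrix}1&0\\\beta&\alpha\end{pmatrix}$, and $C_e=0$.
- For a swap, $M_e$ exchanges two factors, and $C_e=0$.
- For a test, $M_e=I$, and $C_e$ acts on the corresponding factor by $\operatorname{diag}(0,1)$.

Each run of the program gives a silent run, whose states are nonzero multiples of $\bigotimes_i(1,r_i)$.

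Conversely, fix a silent run and follow each register through the swaps. Call an update with $\alpha=0$ a *reset*. If the register is tested before any reset, choose its starting value so that this first test succeeds. This is possible because the preceding updates are bijections. Otherwise choose the value arbitrarily.

From its first test or reset onward, the state has the form $(1,r)\otimes\eta$ with respect to that factor, where $r$ is the current value of the register. Since $\eta\ne0$, every later test of this register forces $r=0$. The same path is therefore a run of the program. ∎

**Theorem 2 (Undirected Networks).** *For every $k\ge1$, there are an undirected network with $2^{O(k)}$ nodes and a sparsity level $s$, depending on $k$, such that*
$$\operatorname{tow}(k)\le d_s<\infty$$
*for almost all weightings, for almost all symmetric weightings, and for almost all diffusive weightings.*

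*Proof.* Apply Lemma 4 and Theorem 1 to the program of Proposition 2(1). Proposition 1 gives finiteness. ∎

### C. Acyclic Networks

For directed networks without loops, we can keep $s$ fixed, avoid the tensor product, and cover every weighting. The arithmetic is now carried out by a single scalar signal.

Fix $K\ge1$, and put $W=4K+1$ and $\Lambda=2K+2KW+3W^2$. Given nonzero constants $g_1,g_2,g_3$, we say that a scalar sequence $\varphi$ *obeys* a label at index $\tau$ if it satisfies the corresponding condition:

| Label | Condition |
|---|---|
| off | $\varphi_\tau=0$ |
| add | $\varphi_\tau=g_1\varphi_{\tau-1}+g_2\varphi_{\tau-W}$ |
| lift | $\varphi_\tau=g_3\varphi_{\tau-W^2}$ |
| compare | both add and lift |

The sequence *stores* $\xi\in\mathbb R^K$ at $\tau$ if $\varphi_{\tau+2jW-W^2}=g_2^{2j}g_3^{-1}\xi_j$ for $1\le j\le K$. This condition involves only indices before $\tau$.

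**Lemma 5.** *For each $M\in\{0,1\}^{K\times K}$, there is a word of $\Lambda$ labels, independent of $g_1,g_2,g_3$, with the following property. If $\varphi$ stores $\xi$ at $\tau$, it has a unique continuation obeying this word from index $\tau$, and this continuation stores $(g_1g_2)^{2K}g_3^3M\xi$ at $\tau+\Lambda$.*

*For $M=I$ and $i<j$, there is also a word with the same effect that can be obeyed exactly when $\xi_i=\xi_j$.*

*Proof.* Identify the index $\tau+a+Wb+W^2c$ with the point $(a,b,c)$, for $0\le a,b<W$ and $0\le c\le2$. Write $\varphi=g_1^ag_2^bg_3^c\psi(a,b,c)$. For $a,b\ge1$, the label add becomes
$$\psi(a,b,c)=\psi(a-1,b,c)+\psi(a,b-1,c).$$
For $c\ge1$, lift becomes $\psi(a,b,c)=\psi(a,b,c-1)$. At $(0,2j,0)$, it gives $\psi=\xi_j$. The constants have disappeared.

For $1\le i,j\le K$, assign labels as follows, and label every other index off.

- *Layer 0.* Put lift at $(0,2j,0)$, and add at $(a,2j,0)$ for $1\le a\le2K$. This row carries $\xi_j$.
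- *Layer 1.* Put lift at $(2i-1,2j,1)$ when $M_{ij}=1$, and add at $(2i,b,1)$ for $2\le b\le2K+2i$. Then $\psi(2i,b,1)=\sum_{2j\le b}M_{ij}\xi_j$.
- *Layer 2.* Put lift at $(2i,2K+2i,2)$, and add at $(a,2K+2i,2)$ for $2i<a\le2K$.

We obtain $\psi(2K,2K+2i,2)=(M\xi)_i$. This point has index $\tau+\Lambda+2iW-W^2$, which gives the first claim.

For $M=I$ and $i<j$, change the label of $(2i,2j,1)$ to compare. There, add gives $\xi_i$ and lift gives $\xi_j$. ∎

**Theorem 3 (Acyclic Networks).** *Fix $s\ge1$. From a program with $E\ge1$ transitions and $R\ge1$ registers, one can construct in polynomial time an acyclic directed network with $O(ER^2+sE)$ nodes such that, for every weighting:*

1. *$d_s$ is at least the length of every initial run;*
2. *the network is left $s$-sparse invertible if and only if there is no infinite initial run.*

*In particular, for every $k\ge1$ there is an acyclic network with $O(k^3+sk)$ nodes such that $\operatorname{tow}(k)\le d_s<\infty$ for every weighting.*

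*Proof.* We first treat $s=1$, so that at most two inputs may be nonzero at each time.

*Encoding the program.* Updates and swaps act linearly on $(1,r_1,\dots,r_R)$. After doubling, their matrices have integer entries of absolute value at most 4. Represent each coordinate as a difference of two numbers, and keep four copies of each number. With $K=8(R+1)$, every update or swap is then a matrix in $\{0,1\}^{K\times K}$, and every test compares two coordinates.

Add a new initial location $q_0$ with no incoming transitions. Its one outgoing transition maps the first basis vector to the encoding of $(1,0,\dots,0)$. Lemma 5 now gives a word of labels for each transition.

*The network.* It has the following inputs:

- three *data inputs* $\phi,\omega_1,\omega_2$;
- three auxiliary inputs $f,\beta_1,\beta_2$;
- a pair $\pi_e,\pi'_e$ for each transition $e$, and a *start pair* $\pi_0,\pi'_0$.

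Say that off *forbids* $\phi$, add forbids $\omega_1$, lift forbids $\omega_2$, and compare forbids both $\omega_1$ and $\omega_2$.

For each transition $e$, define a *load* $\lambda_e(\delta)$ for $0<\delta<5\Lambda$. Number the labels of its word by $0\le\tau<\Lambda$. The load at $5\tau+1$ is 0. The load at $5\tau+2$, $5\tau+3$ or $5\tau+4$ is 2 if label $\tau$ forbids $\phi$, $\omega_1$ or $\omega_2$, respectively. All other loads are 1.

The outputs are as follows, where each $*$ is a nonzero constant:
$$
\begin{aligned}
H_1(t)&=*\phi(t)+*\phi(t-5)+*\phi(t-5W)+*\omega_1(t),\\
H_2(t)&=*\phi(t)+*\phi(t-5W^2)+*\pi_0(t-10W-2)+*\omega_2(t),\\
F(t)&=*\phi(t-1)+*\omega_1(t-2)+*\omega_2(t-3)+*f(t),\\
B_l(t)&=*\beta_l(t)+\sum_e\ \sum_{\delta:\,\lambda_e(\delta)\ge l}*\pi_e(t-\delta)\qquad(l=1,2),\\
Y_q(t)&=\sum_{e\text{ leaves }q}*\pi_e(t)+\sum_{e\text{ enters }q}*\pi_e(t-5\Lambda),\\
P_e(t)&=*\pi_e(t)+*\pi'_e(t).
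\end{aligned}
$$
The output $Y_{q_0}$ has the additional term $*\pi_0(t-1)$. The start pair also has an output $P_0$.

To realize these equations, let each input actuate the first node of its own directed path, and let each output be a measured node. A term with lag $\delta$ is an arc from depth $\delta$ of the path to that node. Every weighting gives equations of the displayed form, up to a common lag of two steps, which we suppress. The graph is acyclic and has $O(ER^2)$ nodes.

*An input with zero output follows a path.* Consider a nonzero 2-sparse input whose output is always zero. Shift time so that its first nonzero term is at $t=-1$. We use two observations.

- By $P_e$, the members of a pair vanish together. If they are nonzero, we say that the pair *fires*. All other inputs then vanish at that time.
- If the lagged terms of $H_1$ and $H_2$ vanish, so do the data inputs, since otherwise all three would be nonzero.

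At $t=-1$, the data inputs therefore vanish. The outputs $F$, $B_l$ and $Y_q$ exclude all other inputs except the start pair, so this pair fires.

We prove by induction on $t\ge0$ that:

- transitions fire exactly at the multiples of $5\Lambda$, and form a path from $q_0$;
- the start pair does not fire again;
- the data inputs vanish unless $t\equiv1\pmod5$.

If $t$ is a multiple of $5\Lambda$, exactly one $Y_q$ has a nonzero lagged term, namely the one for the current end of the path. A transition leaving $q$ must fire.

Otherwise no $Y_q$ has such a term, so no transition fires. Suppose that the latest transition $e$ fired at time $t-\delta$. It is the only transition contributing to $B_1$ and $B_2$, so exactly $\lambda_e(\delta)$ of $\beta_1(t),\beta_2(t)$ are nonzero. There are two cases.

- If $t\not\equiv1\pmod5$, the load is positive, so the start pair cannot fire. The lagged terms of $H_1,H_2$ vanish, and hence so do the data inputs.
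- If $t\equiv1\pmod5$ and the start pair fired, then $Y_{q_0}$ would force a pair to fire at $t+1$. But the load at $t+1$ forces $\beta_1(t+1)\ne0$, a contradiction.

This completes the induction.

*The path is a run.* A data input at time $5\tau+1$ appears in $F$ at one of the next three times, where it is the only lagged term that can be nonzero. If the current label forbids this input, the load at that time is 2. Then $f=0$, so the forbidden input vanishes.

By $H_1$ and $H_2$, the sequence $\varphi_\tau=\phi(5\tau+1)$ therefore obeys the words of the successive transitions, for fixed nonzero $g_1,g_2,g_3$. The start term in $H_2$ occurs only at index $2W$, where it acts exactly as if $\varphi$ stored a nonzero multiple of the first basis vector at index 0. By Lemma 5, all tests along the path succeed. Thus there is an infinite initial run.

*A run gives an input with zero output.* Given an initial run of length $\ell$, fire the start pair and the transitions at the times above. Define $\phi$ by Lemma 5, and choose $\omega_1,\omega_2,f,\beta_1,\beta_2$ to cancel their outputs. This input is 2-sparse:

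- At firing times, only the pair is nonzero.
- At times congruent to 1 modulo 5, the load is zero, and at least one data input is forbidden.
- At all other times the data inputs vanish, and $f$ can be nonzero only when the load is 1.

The output is zero for at least $5\Lambda\ell$ steps. This proves (1), and an infinite run gives the remaining direction of (2).

*General $s$.* Replace each input by inputs $u^{(1)},\dots,u^{(s)}$, of which only the first has the connections above. Add the outputs $*u^{(l)}(t)+*u^{(l+1)}(t)$ for $l<s$. When these are zero, the $s$ copies vanish together. A bound of $2s$ nonzero inputs is then a bound of two original inputs.

The final assertion follows from Propositions 1 and 2(1). ∎

### D. Complexity

**Theorem 4.** *The following problems are TOWER-complete.*

1. *For any fixed $s\ge1$: given an acyclic directed network, decide whether almost all its weightings are left $s$-sparse invertible.*
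2. *Given an undirected network and $s$, decide whether almost all its weightings are left $s$-sparse invertible. The same holds for the symmetric family and for the diffusive family.*

*Problem (1) remains TOWER-hard if "almost all" is replaced by "all" or by "some".*

*Proof.* Membership is Corollary 1. For hardness, take the program of Proposition 2(2). Apply Theorem 3 for (1), and apply Lemma 4 and Theorem 1 for (2). These reductions take polynomial and exponential time, respectively. In both cases, the network is generically invertible exactly when the machine does not halt within $\operatorname{tow}(k)$ steps. In (1), the answer is the same for every weighting. ∎

## IV. Example: Cancellation on a Ring

In this section, we isolate the kind of cancellation on which the constructions depend. Use the ring of Lemma 2, but let the chord have weight $\gamma_\rho$ in round $\rho$. We record the actual node states, omitting the common powers of $\mu$.

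Start with a particle $x\ne0$ in slot $j$ and a zero particle in slot $j+1$.

- In round 1, add. Slot $j+1$ now holds $\gamma_1x$.
- In round 2, advance that particle, so that slot $j+2$ holds $\gamma_1\gamma_2x$. Guess a particle in slot $j-1$.
- In round 3, add and test slot $j$. The guess must be $-x/\gamma_3$.
- In rounds 4 and 5, advance the guessed particle to slot $j+1$.
- In round 6, add and test slot $j+2$.

The last test reads
$$\Big(\gamma_1\gamma_2-\frac{\gamma_4\gamma_5\gamma_6}{\gamma_3}\Big)x=0.$$
No free variable remains to satisfy it. If the chord weight is redrawn from a continuous distribution in each round, the test fails almost surely. If the weight is constant, the test succeeds whatever that constant is. Perturbing a time-invariant network therefore does not remove the cancellation.

## V. Discussion

### A. Time-Varying Weights

The example suggests that time invariance is responsible for the size of the delay. The following proposition confirms this.

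**Proposition 3.** *For a directed network, possibly with loops, replace $A$ by weightings $A_0,A_1,\dots$ whose nonzero entries are jointly algebraically independent. Then $d_s$ is either infinite or at most $3^n+1$.*

*Proof.* Fix supports $S_0,\dots,S_{N-1}$. Zero output through time $N$ is described by the equations $x_{t+1}(w)=(A_tx_t)(w)$ for $w\notin S_t$, in the unknowns $x_t(v)$ with $1\le t\le N$ and $v\notin\mathcal O$. Moreover, $u_0=x_1$.

After multiplying each equation by a new indeterminate, the nonzero coefficients are algebraically independent. Ranks therefore equal maximum matching sizes. It follows that an unknown $c$ can be nonzero exactly when it belongs to a set $Z$ of unknowns such that all equations involving $Z$ can be matched into $Z\setminus\{c\}$. For sufficiency, set $c=1$ and solve for the matched unknowns. For necessity, take a minimal dependent set of columns containing $c$ and apply Hall's theorem.

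Suppose such a certificate exists with $c$ at time 1 and $N=3^n+1$. Mark each unknown $x_t(v)$ as outside $Z$, as matched to an equation of step $t$, or as another element of $Z$. The conditions at step $t$ involve only $S_t$ and the marks at times $t$ and $t+1$. Two times carry the same marks. Repeating the segment between them gives certificates of arbitrary length, so $d_s=\infty$. ∎

### B. Tractable Conditions

Theorem 4 needs no unproved assumption from complexity theory. Any sufficient graph condition that runs in elementary time must miss some generically invertible networks, even among acyclic networks with $s=1$. Exact tractable criteria can therefore exist only for narrower classes of graphs, actuator sets or support sequences.

### C. Remaining Cases

Theorem 2 uses a growing sparsity level, while Theorem 3 uses networks without self-loops. We do not determine the generic delay when $s$ is fixed and every node has a self-loop. Both constructions also leave some nodes unactuated. Finally, the tower heights $\Omega(\log n)$ and $\Omega(n^{1/3})$ do not match the height $O(n)$ of Proposition 1.

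## VI. Conclusions

We have shown that generic weights do not make left invertibility with moving sparse inputs tractable. The graph alone can force a non-elementary delay: for all nonzero weights in acyclic networks at any fixed sparsity level, and for almost all weights in undirected and diffusive networks at a growing sparsity level. In both settings the structural decision problem is TOWER-complete. The cause is the reuse of the same weights at different times, which creates exact cancellations regardless of their values.
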